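# An Elementary Convergence Proof for Recursive Least Squares Principal Component Extraction

Claude

*Autonomous unpublished manuscript*

***Abstract*—An elementary proof is given of the convergence theorem for the recursive least squares (RLS) principal component rule of Bannour and Azimi-Sadjadi. The input is stationary and ergodic, with a finite, positive definite covariance matrix. With probability one, and for almost every initial pair of weight vector and gain parameter, the weights approach the set of unit principal eigenvectors. They converge to one of them when the largest eigenvalue is simple. The corresponding result holds for each later neuron, provided the earlier ones hold exact eigenvectors. A single comparison of two trajectories yields both convergence and the avoidance of saddle points. No differential equation, martingale, or invariant manifold theorem is used.**

## I. Introduction

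The leading eigenvectors of a covariance matrix give the best linear compression of a random vector in mean square. When the data arrive as a stream, one would like to learn these eigenvectors without forming the matrix. Oja's neuron [2] does so with a prescribed sequence of step sizes. Bannour and Azimi-Sadjadi [1] let the RLS recursion choose the step size from the neuron's own past outputs.

The main result of [1] is its Theorem 3.1, which its Theorem 3.2 extends to later neurons. It describes the critical points of the reconstruction error and asserts that the weights converge to the minimizer. The first assertion is linear algebra; see also Baldi and Hornik [3]. For the second, [1] observes that each iterate solves a least squares problem with a unique solution. This does not establish convergence, since the same is true of trajectories that never approach the principal eigenvector (Section IV).

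Several later works address the dynamics. Yang's projection approximation subspace tracker [4] contains the one-neuron rule as a special case. Yang [5] analyzed its convergence with probability one by Ljung's differential equation method [6], and this is the closest earlier work; see the survey [7]. Sikora and Skarbek [8] studied stability and the decay of the gain for bounded inputs and a small initial gain. Ye, Yi, and Lv [9] treated a modified rule. A complete proof by the differential equation method requires an approximation theorem, a stability analysis of the limiting system, bounds on the iterates, and an argument excluding saddle points. The last usually comes from a condition on the noise, as in Pemantle [10], or from a center-stable set theorem, as in Muşat and Boumal [11] and Qiu *et al.* [12].

This paper gives a direct proof for stationary ergodic inputs with finite, positive definite covariance and almost every initial state. The simplification rests on one observation: in suitable variables, the difference of two trajectories obeys an exact linear recursion, which behaves like the power method. Comparing a trajectory with its own negative proves convergence. Comparing two trajectories that both miss the principal eigenvector proves that such trajectories form a null set. The only probabilistic tool is the ergodic theorem, and the bounds on the iterates are proved rather than assumed.

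Some of the devices are borrowed. Unnormalized weights appear in Oja and Karhunen [13] and, for RLS, in Ouyang, Bao, and Liao [14]. Averaging by summation by parts is standard in stochastic approximation [15], and Lemma 1 uses the decomposition from Riesz's proof of the mean ergodic theorem. The cone estimate in Lemma 3 is of Hadamard–Perron type [16, Sec. 6.2]. Transporting null sets along the iteration follows [11], [17].

Section II sets up the rule, and Section III states the theorems. Section IV shows by examples why they need qualifications, and Section V concludes. The proofs are in the two appendices.

## II. The RLS Rule and Its Additive Form

### A. The Learning Rule

Let $x_1,x_2,\dots$ be a stationary ergodic process in $\mathbb R^N$ with $E|x_1|^2<\infty$. Let $C=E[x_1x_1^t]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ and orthonormal eigenvectors $e_1,\dots,e_N$. For zero-mean input, $C$ is the covariance matrix. These are the assumptions of [1], where ergodicity appears in footnote 2.

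Neuron $m$ is trained after the earlier neurons have reached $e_1,\dots,e_{m-1}$. Its target is

$$d_n=Dx_n,\qquad D=I-\sum_{j<m}e_je_j^t ,$$

so that $D=I$ for the first neuron. From an initial state $(w_0,P_0)\in\mathbb R^N\times(0,\infty)$, the rule [1, (33)–(36)] is

$$h_n=x_n^tw_{n-1},\qquad P_n=\frac{P_{n-1}}{1+h_n^2P_{n-1}},\qquad w_n=w_{n-1}+P_nh_n(d_n-h_nw_{n-1}). \tag{1}$$

The error function, in the large-sample form analyzed in [1], is

$$J_m(w)=E|d_1-ww^tx_1|^2=\operatorname{tr}(DC)-2w^tDCw+|w|^2w^tCw. \tag{2}$$

### B. A Change of Variables

Put $s_n=1/P_n$ and $v_n=s_nw_n$. This smooth change of variables preserves null sets and turns (1) into

$$v_n=v_{n-1}+h_nd_n,\qquad s_n=s_{n-1}+h_n^2,\qquad h_n=\frac{x_n^tv_{n-1}}{s_{n-1}}. \tag{3}$$

A solution $(v_n,s_n)$ of (3) is called a *trajectory*. Three facts are immediate.

- The vector $a=(I-D)v_n$ does not depend on $n$.
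- If $(v_n,s_n)$ is a trajectory, so is $(-v_n,s_n)$.
- Since $w_n=(s_0w_0+\sum_{k\le n}h_kd_k)/(s_0+\sum_{k\le n}h_k^2)$, the vector $w_n$ is the unique minimizer of the RLS criterion

$$s_0|w-w_0|^2+\sum_{k\le n}|d_k-h_kw|^2. \tag{4}$$

## III. Convergence Analysis

The assumptions of Section II-A are in force throughout.

*Theorem 3.1:* For the first neuron:

1) Every nonzero critical point of $J_1$ has unit norm.
2) The nonzero critical points are exactly the unit eigenvectors of $C$.
3) The minimum of $J_1$ is $\sum_{j>1}\lambda_j$. It is attained exactly at the unit eigenvectors for $\lambda_1$.
4) Each $w_n$ minimizes (4). With probability one, for Lebesgue-almost every $(w_0,P_0)$, the distance from $w_n$ to the set of minimizers of $J_1$ tends to zero. If $\lambda_1$ is simple, $w_n$ converges to $e_1$ or to $-e_1$.

*Proof:* Given in Appendix A.

*Theorem 3.2:* For neuron $m$, trained on the target $d_n=Dx_n$, the nonzero critical points of $J_m$ are exactly the unit eigenvectors of $C$ orthogonal to $e_1,\dots,e_{m-1}$. The minimum is $\sum_{j>m}\lambda_j$, attained exactly at those with eigenvalue $\lambda_m$. Each $w_n$ minimizes (4). With probability one, for almost every $(w_0,P_0)\in\mathbb R^N\times(0,\infty)$, the distance from $w_n$ to the set of minimizers of $J_m$ tends to zero. If $m=N$ or $\lambda_m>\lambda_{m+1}$, then $w_n$ converges to $e_m$ or to $-e_m$.

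*Proof:* Given in Appendix B.

*Remarks:*

1) Cycling through a finite training set from a uniformly random starting place is a stationary ergodic input. Training in epochs is therefore covered.

2) The theorems in [1] are stated without conditions on the initial state, and Section IV shows that some states must be excluded. Here the exceptional set is null in the pair $(w_0,P_0)$. The simulations in [1] use random weights with $P_0=0.5$. For such a prescribed $P_0$, with $w_0$ having a density and independent of the input, convergence holds almost surely in the following two cases.

   *For the input $\alpha x_n$, for almost every scale $\alpha>0$.* Indeed, scaling the input by $\alpha$ has the same effect on the weights as replacing $P_0$ by $\alpha^2P_0$.

   *When $x_1$ has a conditional density given $x_2,x_3,\dots$*, as for independent samples with a density. Condition on the later inputs. The matrix in $v_1=(I+d_1x_1^t/s_0)v_0$ is invertible, so $(v_1,x_1)$ has a density. For $v_1\neq0$, the quantity $s_1=s_0+(x_1^tv_1)^2/(s_0+|Dx_1|^2)^2$ is a nonconstant rational function of $x_1$. Hence $(v_1,s_1)$ has a density, and the theorems apply from time 1.

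   We do not claim convergence for every prescribed $P_0$ together with every ergodic input.

## IV. Examples

### A. Initial State and Sign

If $w_0=0$, then $w_n=0$ for all $n$. Replacing $w_0$ by $-w_0$ negates every $w_n$, so the sign of the limit cannot be prescribed.

Next let $N=2$, and let the $x_n$ be independent and uniform on $\{\pm2e_1,\pm e_2\}$. If the first neuron starts at $w_0=e_2$, every increment $h_nd_n$ is a multiple of $e_2$. Thus $w_n\perp e_1$ forever, although each $w_n$ minimizes (4). If the second neuron starts at $w_0=e_1$, then $v_n=v_0$ and $s_n\to\infty$, so $w_n\to0$. Appendices A and B, respectively, show that these two kinds of failure occur only on null sets.

### B. Ergodicity

Let one toss of a fair coin choose between two sequences of independent Gaussian vectors, with covariances $\operatorname{diag}(4,1)$ and $\operatorname{diag}(1,2)$. The resulting process is stationary, with $C=\operatorname{diag}(5/2,3/2)$. By Theorem 3.1 applied to the second sequence, a randomly initialized first neuron converges to $\pm e_2$ with probability $1/2$. Stationarity alone is therefore insufficient.

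## V. Conclusion

For stationary ergodic input with finite, positive definite covariance, each RLS neuron approaches the intended unit eigenvectors from almost every initial state, given exact earlier components. In the additive variables (3), one estimate on the difference of two trajectories proves both that the weights settle and that they settle in the right eigenspace.

## Appendix A: Proof of Theorem 3.1

We keep $m$, $D$, and $a$ in the formulas so that Appendix B can reuse them. The hypothesis $m=1$ is used only once, just after (A.4).

### A. Critical Points

With $q=w^tCw$, equation (2) gives

$$\tfrac12\nabla J_m(w)=qw+|w|^2Cw-2DCw .$$

Let $w\neq0$ be critical. For $j<m$, the inner product with $e_j$ gives $(q+|w|^2\lambda_j)e_j^tw=0$. Hence $Dw=w$ and $DCw=Cw$. The inner product with $w$ then gives $2q(|w|^2-1)=0$. So $|w|=1$ and $Cw=qw$.

Conversely, every unit eigenvector with $Dw=w$ is critical, and there $J_m=\operatorname{tr}(DC)-q<J_m(0)$. Since $J_m\to\infty$ at infinity, its minimum is attained at a critical point, necessarily one with $q=\lambda_m$. This proves parts 1)–3). The first sentence of part 4) was proved in Section II-B.

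### B. Averaging

*Lemma 1:* Almost surely, the following holds for every bounded sequence $f_k\in\mathbb R^N$ with $\sum_{k\le n}|f_k-f_{k-1}|=o(n)$:

$$\sum_{k\le n}(x_k^tf_{k-1})^2=\sum_{k\le n}f_{k-1}^tCf_{k-1}+o(n).$$

*Proof:* Let $y_k$ be an entry of $x_kx_k^t-C$, and let $\phi_k$ be the corresponding entry of $f_{k-1}f_{k-1}^t$. We must show that $\sum_{k\le n}\phi_ky_k=o(n)$.

Given $\varepsilon>0$, choose a bounded, zero-mean function $y_k'$ of $y_k$ with $E|y_k-y_k'|<\varepsilon$. By the ergodic theorem, $y_k''=(y_k'+\dots+y_{k+L-1}')/L$ satisfies $E|y_k''|<\varepsilon$ for some $L$. The partial sums of $y_k'-y_k''$ telescope and are bounded, so summation by parts gives $\sum_{k\le n}\phi_k(y_k'-y_k'')=o(n)$. By the ergodic theorem again, the remainder is at most

$$\sup_k|\phi_k|\sum_{k\le n}\bigl(|y_k-y_k'|+|y_k''|\bigr)\le(2\varepsilon+o(1))\,n\sup_k|\phi_k| .$$

Let $\varepsilon\to0$ along a sequence. The exceptional event does not depend on $f$. ∎

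Fix an input path on which Lemma 1 holds and $\sum_{k\le n}(x_kx_k^t-C)=o(n)$. The rest of the argument is deterministic. The letters $c$ and $K$ denote positive constants, independent of time, that may change from line to line. We have

$$\sum_{k\le n}|x_k|^2\le Kn,\qquad |x_n|^2=o(n). \tag{A.1}$$

### C. Size of the State

Put

$$g_n=x_n^tv_{n-1}=s_{n-1}h_n,\qquad G_n=\sum_{k\le n}g_k^2,\qquad \psi_n=s_n|v_n|^2 .$$

The Cauchy–Schwarz inequality applied to $v_n=v_0+\sum_{k\le n} h_kd_k$, and the monotonicity of $s_n$, give respectively

$$|v_n|^2\le Kns_n,\qquad G_n\le s_n^3\qquad(n\ge1). \tag{A.2}$$

Since $d_n^tv_{n-1}=g_n-x_n^ta$,

$$|v_n|^2-|v_{n-1}|^2=2h_n(g_n-x_n^ta)+h_n^2|d_n|^2. \tag{A.3}$$

Multiplying by $s_{n-1}\le s_n$ gives

$$\psi_n-\psi_{n-1}\ge2g_n(g_n-x_n^ta)\ge g_n^2-(x_n^ta)^2. \tag{A.4}$$

Call a trajectory *regular* if $v_0\ne0$ and $G_n\le2\psi_n$ for all large $n$. **When $m=1$ we have $a=0$, so by (A.4) every trajectory with $v_0\neq0$ is regular.**

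Now let $m$ be arbitrary and $v_0\neq0$. Then $\inf_n|v_n|>0$, because $|v_n|\ge|a|$, and $|v_n|$ is nondecreasing when $a=0$. For $R>0$, the truncation $\hat v=Rv/\max(R,|v|)$ satisfies

$$|\hat v_n-\hat v_{n-1}|\le\frac{2R\,|v_n-v_{n-1}|}{\max(R,|v_{n-1}|)}\le2\min\Bigl\{|h_n||x_n|,\ \frac{R|x_n|^2}{s_{n-1}}\Bigr\}.$$

These increments have sum $o(n)$. Use the first bound and Cauchy–Schwarz if $s_n$ is bounded, and the second bound otherwise. Lemma 1 therefore gives, uniformly in $k<l$,

$$\sum_{k\le j<l}(x_{j+1}^t\hat v_j)^2=\sum_{k\le j<l}\hat v_j^tC\hat v_j+o(l). \tag{A.5}$$

For $R=\inf_j|v_j|$ we have $\hat v_j=Rv_j/|v_j|$, and (A.5) yields

$$G_l-G_k\ge\bigl(\lambda_N(l-k)-o(l)\bigr)\min_{k\le j<l}|v_j|^2. \tag{A.6}$$

In particular, $s_n^3\ge G_n\ge cn$ for large $n$.

*Lemma 2:* A regular trajectory satisfies $cn\le s_n\le Kn$ for $n\ge1$, $|w_n|\to1$, and $w_n-w_{n-1}\to0$.

*Proof:* Regularity says that $|v_j|^2\ge G_j/(2s_j)$ for large $j$. Hence (A.6) gives

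$$G_n\ge c\,(n/s_n)\,G_{\lfloor n/2\rfloor}\qquad\text{for large }n. \tag{A.7}$$

Suppose that $\liminf s_n/n=0$. Then there are arbitrarily large $n$ for which $\delta=s_n/n$ is arbitrarily small and $s_j\ge\delta j$ for all $1\le j\le n$. For $2\le j\le n$, (A.1) and (A.2) give

$$h_j^2\le|x_j|^2|w_{j-1}|^2\le Kj/\delta\le K\delta^{-2}s_{j-1}.$$

Therefore $s_j\le K\delta^{-2}s_{j-1}$, and

$$s_j^3-s_{j-1}^3\le3s_j^2h_j^2\le K\delta^{-4}g_j^2 .$$

Sum this up to $k=\lfloor n/32\rfloor$. Since $s_n\le64s_k$, we obtain

$$G_n\le s_n^3\le Ks_k^3\le K\delta^{-4}G_k .$$

Five applications of (A.7), however, give $G_n\ge(c/\delta)^5G_k$. This is a contradiction for small $\delta$, so $s_n\ge cn$.

Now $w_n$ is bounded by (A.2). It follows that $h_n^2\le K|x_n|^2$, that $s_n\le Kn$, and that $|w_n-w_{n-1}|\le K|x_n|^2/n\to0$. Finally, by (A.3), the increment of $|v_n|^2-s_n^2$ is

$$h_n^2(|d_n|^2-h_n^2)-2h_nx_n^ta=O(|x_n|^4+|x_n|^2).$$

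By (A.1), these increments have sum $o(n^2)$. Thus $|w_n|=|v_n|/s_n\to1$. ∎

### D. Comparing Two Trajectories

Write $\lambda=\lambda_m$ and $D=\Pi+\Pi'$, where $\Pi$ projects onto the span of the $e_j$ with $j\ge m$ and $\lambda_j=\lambda$. Choose $\mu\in(0,\lambda)$ at least as large as every eigenvalue of $C$ below $\lambda$.

For two trajectories, let $\Delta$ denote the difference of a quantity and a bar its average. Differencing $x_n^tv_{n-1}=s_{n-1}h_n$ and (3) gives the exact identities

$$
\begin{aligned}
x_n^t\Delta v_{n-1}&=\bar s_{n-1}\Delta h_n+\bar h_n\Delta s_{n-1},\\
\Delta v_n&=\Delta v_{n-1}+d_n\Delta h_n,\\
\Delta s_n&=\Delta s_{n-1}+2\bar h_n\Delta h_n .
\end{aligned} \tag{A.8}
$$

Eliminate $\Delta h_n$ and use $\bar h_n=x_n^t\bar w_{n-1}$. The vector $z_n=(\Delta v_n,\Delta s_n/\sqrt2)$ then satisfies

$$z_{k+1}=z_k+\frac{A(x_{k+1}x_{k+1}^t,\bar w_k)\,z_k}{\bar s_k},\qquad
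A(X,w)=\begin{pmatrix}DX&-\sqrt2\,DXw\\ \sqrt2\,w^tX&-2w^tXw\end{pmatrix}. \tag{A.9}$$

Split $z_n=u_n+r_n$ orthogonally, with $u_n=(\Pi\Delta v_n,0)$.

*Lemma 3:* Fix $K_0,T>0$ and a sequence $\varepsilon_k\to0$. There is an $n_0$ with the following property. Suppose that, for all $k\ge1$, both trajectories satisfy $k/K_0\le s_k\le K_0k$ and $|w_k|\le K_0$, and that $|(I-\Pi')\bar w_k|\le\varepsilon_k$. If $u_n\ne0$ and $|r_n|\le T|u_n|$ for some $n\ge n_0$, then, as $l\to\infty$,

$$\frac{|r_l|}{|u_l|}\to0,\qquad \frac{|u_{2l}|}{|u_l|}=\exp\Bigl(\lambda\sum_{l\le k<2l}\frac1{\bar s_k}\Bigr)+o(1).$$

*Proof:* All estimates below are uniform over such pairs and over $n\le l\le2n$.

On $[n,2n]$, the increments of $\bar w_k$ are at most $K|x_{k+1}|^2/n$, and those of $z_k$ are at most $K|x_{k+1}|^2|z_k|/n$. By (A.1), the size and total variation of $z_k$ there are at most $K|z_n|$. Those of $\bar w_k$, and of the monotone sequence $n/\bar s_k$, are at most $K$.

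The matrix $A(X,w)$ is linear in $X$, and the partial sums of $x_kx_k^t-C$ are $o(n)$. Summation by parts in (A.9) therefore replaces $x_{k+1}x_{k+1}^t$ by $C$ at a cost $o(|z_n|)$. Replacing $\bar w_k$ by $\omega_k=\Pi'\bar w_k$ also costs $o(|z_n|)$. Thus

$$z_l=z_n+\sum_{n\le k<l}\frac{A_kz_k}{\bar s_k}+o(|z_n|),\qquad A_k=A(C,\omega_k).$$

Since $\sum_k\|A_k\|/\bar s_k\le K$ on this interval, the discrete Gronwall inequality puts $z_l$ within $o(|z_n|)$ of the solution of the same recursion without the error term.

The matrix $A_k$ acts as multiplication by $\lambda$ on $\operatorname{range}(\Pi)\times\{0\}$ and preserves the orthogonal complement. For $r=(p,\sigma)$ in that complement, the off-diagonal blocks cancel in the quadratic form:

$$r^tA_kr=p^tDCp-2\sigma^2\omega_k^tC\omega_k\le\mu|r|^2 .$$

Hence $|r+A_kr/\bar s_k|\le(1+\mu/\bar s_k+K/n^2)|r|$. With $\tau=\sum_{n\le k<l}1/\bar s_k$, which is bounded, we conclude that

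$$u_l=e^{\lambda\tau}u_n+o(|z_n|),\qquad |r_l|\le e^{\mu\tau}|r_n|+o(|z_n|). \tag{A.10}$$

Put $\rho_n=|r_n|/|u_n|$. If $\rho_n\le T$, then (A.10) gives

$$\rho_l\le e^{-(\lambda-\mu)\tau}\rho_n+o(1).$$

At $l=2n$ we have $\tau\ge1/(2K_0)$, so $\rho_{2n}\le\gamma\rho_n+o(1)$ for a fixed $\gamma<1$. Choose $n_0$ so that this error is at most $(1-\gamma)T$ for $n\ge n_0$. The bound $\rho\le T$ then persists along $n,2n,4n,\dots$, and $\rho$ tends to zero along this sequence. The last display covers the intermediate times. The second assertion now follows from (A.10). ∎

*Lemma 4:* Let $S$ be a measurable set of initial states with positive measure, and let $n\ge0$. There are two trajectories starting in $S$ whose states at time $n$ differ by a nonzero multiple of $(e_m,0)$.

*Proof:* One step of (3) has Jacobian determinant $1+(|d|^2-2h^2)/s$. This rational function of $(v,s)$ is positive at $v=0$, so it vanishes only on a null set. By the inverse function theorem, each step maps compact sets of positive measure to compact sets of positive measure. Start with such a subset of $S$. By Fubini's theorem, its image at time $n$ meets some line parallel to $(e_m,0)$ more than once. ∎

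### E. Convergence

*A trajectory and its negative.* Apply Lemma 3 to a regular trajectory $(v_n,s_n)$ and to $(-v_n,s_n)$. The hypotheses hold by Lemma 2 and because $\bar w_n=0$. Here

$$|u_n|=2s_n|\Pi w_n|,\qquad |r_n|=2s_n|(I-\Pi)w_n| .$$

If $\Pi w_n\not\to0$, then for some $T$ we have $|r_n|\le T|u_n|$ infinitely often. Lemma 3 gives $(I-\Pi)w_n\to0$. Since $|w_n|\to1$, the weights approach the unit sphere of $\operatorname{range}(\Pi)$, which is the set of minimizers of $J_m$. If that set is $\{\pm e_m\}$, then $w_n-w_{n-1}\to0$ forces convergence to one of its two points.

*Two trapped trajectories.* Call a regular trajectory *trapped* if $\Pi w_n\to0$. In that case $(I-\Pi')w_n=\Pi w_n+a/s_n\to0$, so Lemmas 1 and 2 give

$$s_n=\sum_{k<n}w_k^tCw_k+o(n)\le(\mu+o(1))n. \tag{A.11}$$

Suppose that the Borel set of initial states of trapped trajectories has positive measure. By Egorov's theorem, it has a subset $S$ of positive measure on which $(I-\Pi')w_n\to0$ uniformly. We may also assume that the bounds of Lemma 2 hold on $S$ with common constants.

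Take $T=1$ and the corresponding $n_0$ from Lemma 3. Lemma 4 supplies two trajectories from $S$ with $u_{n_0}\ne0$ and $r_{n_0}=0$. By Lemma 3 and (A.11),

$$\liminf_{l\to\infty}\frac{|u_{2l}|}{|u_l|}\ge2^{\lambda/\mu}>2 .$$

This contradicts $|u_l|\le|\Delta v_l|=O(l)$. The trapped trajectories therefore start in a null set.

We have shown, for every $m$, that the convergence assertions hold for all regular trajectories outside a null set of initial states. For $m=1$, every trajectory with $v_0\ne0$ is regular, and Theorem 3.1 follows. ∎

## Appendix B: Proof of Theorem 3.2

By Appendix A, it remains only to show that almost every trajectory is regular. Let $v_0\ne0$, and call the trajectory *stalled* if $\psi_n=o(n)$.

*1) A trajectory that is not stalled is regular.* Given $M>0$, choose $R$ with $\lambda_NR^2\ge M+a^tCa$. Since $v^tCv=a^tCa+(Dv)^tC(Dv)$, truncation at this radius gives

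$$\hat v_j^tC\hat v_j-a^tCa\ge\min\{\lambda_N|Dv_j|^2,M\}.$$

Sum (A.4), and use $g_{j+1}^2\ge(x_{j+1}^t\hat v_j)^2$ together with (A.5). Uniformly in $k<l$,

$$\psi_l-\psi_k\ge\sum_{k\le j<l}\min\{\lambda_N|Dv_j|^2,M\}-o(l). \tag{B.1}$$

Also, $s_n-s_0=\sum_{k\le n}g_k^2/s_{k-1}^2$, and both $s_n$ and $G_n$ tend to infinity. With (A.4), this gives

$$s_n=o(G_n),\qquad G_n\le\psi_n+Kn. \tag{B.2}$$

Suppose that $\psi_k\ge\varepsilon k$ infinitely often, for some $\varepsilon>0$. Fix $M\ge4\varepsilon$, and take any sufficiently large $k$ with $\psi_k\ge\varepsilon k$. By (B.1), $\psi_j\ge\varepsilon k/2$ for $k\le j\le2k$. By (B.2), $|v_j|^2=\psi_j/s_j$ is then so large on this interval that $\lambda_N|Dv_j|^2\ge M$. A second use of (B.1) gives

$$\psi_{2k}\ge Mk/2\ge\varepsilon\cdot2k .$$

The argument therefore repeats at $2k,4k,\dots$. Using (B.1) between these times, we get $\liminf\psi_n/n\ge M/8$. As $M$ is arbitrary, $\psi_n/n\to\infty$, and (B.2) shows that the trajectory is regular.

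*2) Stalled trajectories start in a null set.* On a stalled trajectory, (B.1) with $k=0$ shows that, for every $\eta>0$, the times at which $|Dv_n|\ge\eta$ have density zero. Moreover, (A.4) gives $g_n^2\le\psi_n+(x_n^ta)^2=o(n)$. Since $s_{n-1}^3\ge cn$,

$$h_n^2/s_{n-1}=g_n^2/s_{n-1}^3\to0 .$$

Suppose that the initial states of stalled trajectories have positive measure. Then for some $n_0$, a subset of positive measure satisfies $h_n^2\le s_{n-1}$ for all $n>n_0$. By Lemma 4, two trajectories from this subset differ at time $n_0$ by a nonzero multiple of $(e_m,0)$. They have the same $a$, so $D\Delta v_n=\Delta v_n$ and $d_n^t\Delta v_{n-1}=x_n^t\Delta v_{n-1}$.

Put $Q_n=|\Delta v_n|^2-\tfrac12(\Delta s_n)^2$. Expanding with (A.8) gives

$$Q_n-Q_{n-1}=(\Delta h_n)^2\bigl(2\bar s_{n-1}+|d_n|^2-2\bar h_n^2\bigr).$$

This is nonnegative for $n>n_0$, because $\bar h_n^2\le\bar s_{n-1}$ by convexity. Hence

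$$|D\Delta v_n|^2\ge Q_n\ge Q_{n_0}>0\qquad\text{for all }n\ge n_0 .$$

But on both trajectories, $|Dv_n|<\tfrac12\sqrt{Q_{n_0}}$ outside a set of times of density zero. This contradiction proves 2).

Almost every trajectory is therefore regular, and Theorem 3.2 follows from Appendix A. ∎

## References

[1] S. Bannour and M. R. Azimi-Sadjadi, "Principal component extraction using recursive least squares learning," *IEEE Trans. Neural Networks*, vol. 6, pp. 457–469, 1995.

[2] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biology*, vol. 15, pp. 267–273, 1982.

[3] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, vol. 2, pp. 53–58, 1989.

[4] B. Yang, "Projection approximation subspace tracking," *IEEE Trans. Signal Processing*, vol. 43, pp. 95–107, 1995.

[5] B. Yang, "Asymptotic convergence analysis of the projection approximation subspace tracking algorithms," *Signal Processing*, vol. 50, pp. 123–136, 1996.

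[6] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. 22, pp. 551–575, 1977.

[7] L. Balzano, Y. Chi, and Y. M. Lu, "Streaming PCA and subspace tracking: The missing data case," arXiv:1806.04609, 2018.

[8] R. Sikora and W. Skarbek, "Stability analysis of Oja-RLS learning rule," *Fundamenta Informaticae*, vol. 34, no. 4, 1998.

[9] M. Ye, Z. Yi, and J. Lv, "A globally convergent learning algorithm for PCA neural networks," *Neural Computing & Applications*, vol. 14, 2005.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[11] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[12] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework," arXiv:2608.03001, 2026.

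[13] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, pp. 69–84, 1985.

[14] S. Ouyang, Z. Bao, and G.-S. Liao, "Robust recursive least squares learning algorithm for principal component analysis," *IEEE Trans. Neural Networks*, vol. 11, pp. 215–221, 2000.

[15] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer, 1978.

[16] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge: Cambridge Univ. Press, 1995.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Programming*, vol. 176, pp. 311–337, 2019.
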